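\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\bc}{\bar c}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand\labelenumi{(\roman{enumi})}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Scalarization in the Borwein--Preiss Vector Variational Principle and Copies of $\ell_1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The vector Borwein--Preiss principle of Kruger, Plubtieng and Seangwattana produces a Pareto minimal point of a perturbed function. We ask when it can produce a minimizer of a weighted sum instead. We consider order bounded functions with closed sublevel sets, taking values in a Banach space $Y$ ordered by a closed normal cone with nonempty interior. If $Y$ contains no copy of $\ell_1$, a weak$^*$ dense set of positive weights works for all such functions at once. If $Y$ contains $\ell_1$, we construct such a cone, and such a function on the real line, for which every increasing scalarization with nonzero Fr\'echet derivative fails, at every point and after every continuous perturbation. All weights work for all such cones exactly when $Y$ is reflexive. Without normality, weighted sums can fail in every infinite dimensional Banach space. In contrast, mixing the weight with any positive proportion of the Gerstewitz functional gives a principle valid in all normed spaces.
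\end{abstract}

\noindent\textbf{AMS Subject Classification:} 49J52; 49J53; 46B20; 90C29

\section{Introduction}

A variational principle trades an approximate minimizer of a function for an exact minimizer of a nearby function. In the principle of Ekeland \cite{Eke}, the perturbation is a multiple of the distance. In that of Borwein and Preiss \cite{BP}, it is a series of powers of distances, and can be chosen smooth when the norm is smooth. Li and Shi \cite{LS} carried the latter principle over to metric spaces; see also \cite{KPS1}.

For a function $f$ with values in a space $Y$ ordered by a cone $C$, one must also decide what kind of minimality to ask for. Bednarczuk and Zagrodny \cite{BZ} proved a vector Borwein--Preiss principle when $Y$ is reflexive and $C$ is normal. For perturbations along one direction $\bc\in\Int C$, Kruger, Plubtieng and Seangwattana \cite[Theorem~11]{KPS2} removed both assumptions. They obtain a Pareto minimal point of $f+g\bc$, where $g$ is a Borwein--Preiss series. Their semicontinuity assumption amounts to the closedness of the sublevel sets of $f$ (Proposition~\ref{P1} below).

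Pareto minimality is described by a functional which is in general nonsmooth. To profit from the smoothness of $g$, one would prefer a minimizer of a \emph{weighted sum} $y^*\circ f+g$, where $y^*$ is a positive functional, or at least of $u\circ(f+g\bc)$ with $u$ smooth and increasing. The proof in \cite{KPS2} invites this question, since it selects all its points by means of a single linear functional. Closedness of sublevel sets is known to be weaker than the properties which make $y^*\circ f$ lower semicontinuous; cf.\ \cite{PT,FQT,BGW}. However, a failure for one functional at one point does not settle the matter, because a variational principle may choose both.

In this article we answer the question for order bounded functions with closed sublevel sets and for pointed closed convex cones with nonempty interior in a Banach space $Y$.
\begin{itemize}
\item Some weight works, for every normal cone and every function, if and only if $Y$ contains no copy of $\ell_1$. The weight can then be chosen independently of the function. When $Y$ contains $\ell_1$, even Fr\'echet differentiable scalarizations can fail everywhere.
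\item Every weight works, for every normal cone and every function, if and only if $Y$ is reflexive.
\item Some weight works, for every cone and every function, if and only if $\dim Y<\infty$.
\end{itemize}
Thus the two assumptions removed in \cite{KPS2} are the ones which allow arbitrary weighted sums. The obstruction appears only in the limit: the principle holds for every member of a family of cones which opens up from $C$ towards the half-space $\{y^*\ge0\}$.

The closest earlier results known to us concern norms rather than orders. Reflexivity and copies of $\ell_1$ play similar roles in the work of Godefroy and Kalton \cite{GK} on the topology generated by closed balls, and sublevel sets can be viewed as one-sided analogues of balls. Our positive result rests on the weak$^*$ strong regularity of duals of spaces without $\ell_1$, which goes back to Bourgain; see \cite{GGMS}. The cone in our main example is inspired by Godefroy's octahedral renorming \cite{God}. The additional task here is to defeat all weights, at all points and all scales, with a single function. Variational principles of Ekeland type for the properly minimal points of Henig \cite{Hen} were obtained by Ha \cite{Ha}. Subdifferential principles for Asplund image spaces are due to Bao and Mordukhovich \cite{BM}.

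Section~\ref{S2} fixes the terminology and gives a method for extending an order from a subspace. Section~\ref{S3} contains the positive results. The examples are constructed in Section~\ref{S4}, the main one being Theorem~\ref{T3}. The characterizations are collected in Section~\ref{S5}, together with comments on their assumptions.

Throughout, $X$ is a metric space and $Y\ne\{0\}$ is a real normed space with dual $Y^*$ and closed unit ball $\B$. We write $d$ for distances between points or from a point to a set, and $\N=\{1,2,\ldots\}$. A \emph{copy} of $\ell_1$ is a subspace isomorphic to $\ell_1$.

\section{Weights, admissible functions, ordering cones}\label{S2}

By an \emph{ordering cone} we mean a pointed closed convex cone $C\subset Y$ together with a point $\bc\in\Int C$. We write $y\le z$ if $z-y\in C$, and $[y,z]$ for the corresponding order interval. With $r:=d(\bc,Y\setminus C)$, we have $r\B\subset[-\bc,\bc]$. Consequently, $C$ is \emph{normal} in the usual sense if and only if $[-\bc,\bc]$ is norm bounded.

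Let $C^*$ be the set of functionals in $Y^*$ which are nonnegative on $C$. The elements of
\[
K:=\{y^*\in C^*\mid\ip{y^*}{\bc}=1\}
\]
are called \emph{weights}. The set $K$ is nonempty, convex and weak$^*$ compact, its elements have norm at most $1/r$, and $C^*=\R_+K$. Its support function is the Gerstewitz functional \cite{GW}:
\[
\varphi(y):=\max_{y^*\in K}\ip{y^*}{y}=\min\{t\in\R\mid y\le t\bc\}.
\]

\begin{prop}\label{P1}
For a function $f:X\to Y$, the following are equivalent:
\begin{enumerate}
\item the sublevel set $\{x\mid f(x)\le y\}$ is closed for every $y\in Y$;
\item $\varphi(f(\cdot)-y)$ is lower semicontinuous for every $y\in Y$;
\item $f$ is $C$-lower semicontinuous with respect to $\bc$ \cite[Definition~7]{KPS2}, i.e., $f(x)\le y$ whenever $x_k\to x$, $\epsilon_k\to0$ and $f(x_k)+\epsilon_k\bc\le y$ for all $k$.
\end{enumerate}
\end{prop}

\begin{proof}
Since $\varphi(f(x)-y)\le t$ means $f(x)\le y+t\bc$, (i) implies (ii). The inequalities in (iii) read $\varphi(f(x_k)-y)\le-\epsilon_k$, so (ii) implies (iii). Taking $\epsilon_k=0$ in (iii) gives (i).
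\end{proof}

\begin{defn}
A function $f:X\to Y$ is \emph{admissible} if its sublevel sets are closed and $f(X)\subset[-R\bc,R\bc]$ for some $R>0$.
\end{defn}

An admissible function on a complete metric space satisfies the assumptions of \cite[Theorem~11]{KPS2} at every starting point, with $\epsilon=2R\|\bc\|$.

\begin{defn}[cf.\ \cite{LS}]
A continuous function $\rho:X\times X\to[0,\infty)$ is of \emph{gauge type} if it vanishes on the diagonal and $\rho(x_k,x_k')\to0$ implies $d(x_k,x_k')\to0$.
\end{defn}

Our examples will first be built in a subspace, which need not be complemented. Let $E$ be a closed subspace of a Banach space $Y$, let $\bc\in E$, and let $\Omega\subset E^*$ be a nonempty weak$^*$ compact set which separates the points of $E$ and satisfies $\ip{\omega}{\bc}=1$ for all $\omega\in\Omega$. We call a sequence $\{w_n\}\subset E$ \emph{spread} if
\[
\liminf_{n\to\infty}\,\sup_{\omega\in V}\ip{\omega}{w_n}\ge1
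\]
for every nonempty relatively weak$^*$ open set $V\subset\Omega$. Subsequences of a spread sequence are spread. The next proof uses the classical device of passing to an irreducible preimage of a compact space.

\begin{prop}\label{P2}
In this setting, there is an ordering cone $C\subset Y$ with $\bc\in\Int C$ such that
\begin{enumerate}
\item $C\cap E=\{e\in E\mid\ip{\omega}{e}\ge0\text{ for all }\omega\in\Omega\}$, and every $\omega\in\Omega$ extends to a weight;
\item $C$ is normal if $|e|_\Omega:=\max_{\omega\in\Omega}|\ip{\omega}{e}|$ is an equivalent norm on $E$;
\item if $\{w_n\}$ is spread, $\lambda\ge0$, $z_n\to z$ in $Y$, and $\lambda w_n\le z_n$ for all $n$, then $\lambda\bc\le z$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $J:Y^*\to E^*$ be the restriction map. The set $\Omega$ is bounded, so by the Hahn--Banach theorem it is the image under $J$ of a bounded weak$^*$ compact set. By compactness, the intersection of a chain of such sets is again mapped onto $\Omega$. Zorn's lemma gives a minimal such set $T$. Define
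\[
C:=\{y\in Y\mid\ip{\tau}{y}\ge d(y,E)\text{ for all }\tau\in T\}.
\]
This is a closed convex cone, and $\bc\in\Int C$ because $T$ is bounded. If $\pm y\in C$, then $d(y,E)=0$ and all elements of $\Omega$ vanish at $y$; hence $y=0$. Every $\tau\in T$ is a weight, and (i) follows.

(ii) If $y\in[-\bc,\bc]$, then $|\ip{\tau}{y}|+d(y,E)\le1$ for all $\tau\in T$. Choose $e\in E$ with $\|y-e\|\le2$. Then $|e|_\Omega\le1+2\sup_{\tau\in T}\|\tau\|$, which bounds $\|e\|$ and $\|y\|$.

(iii) Let $W$ be a nonempty relatively open subset of $T$. By minimality, the relatively open set $V:=\Omega\setminus J(T\setminus W)$ is nonempty, and clearly $V\subset J(W)$. The inequality $\lambda w_n\le z_n$ means that
\[
\ip{\tau}{z_n}\ge\lambda\ip{\tau}{w_n}+d(z_n,E)\quad\text{for all }\tau\in T.
\]
Taking the supremum over $W$ and letting $n\to\infty$, we get
\[
\sup_{\tau\in W}\ip{\tau}{z}\ge\lambda+d(z,E).
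\]
Since $W$ is arbitrary and $\tau\mapsto\ip{\tau}{z}$ is continuous, $\ip{\tau}{z}\ge\lambda+d(z,E)$ on the whole of $T$. Thus $z-\lambda\bc\in C$.
\end{proof}

\section{Scalarized Borwein--Preiss vector variational principle}\label{S3}

Given $y^*\in K$ and $\theta\in[0,1]$, set
\begin{equation}\label{psi}
\psi:=\theta\varphi+(1-\theta)y^*.
\end{equation}
Such functionals are familiar from the augmented Tchebycheff method \cite{SC}. The function $\psi$ is sublinear, $y^*\le\psi\le\varphi$, and $\psi(y+t\bc)=\psi(y)+t$ for $t\in\R$. The cone $C_\theta:=\{y\mid\psi(-y)\le0\}$ grows as $\theta$ decreases, from $C_1=C$ to the half-space $C_0=\{y^*\ge0\}$.

The first theorem covers all $\theta>0$. Its proof uses the iteration of \cite{LS,KPS2}. For $\theta<1$, however, the sets arising in the iteration need not be closed, and the limit point requires a separate argument.

\begin{thm}\label{T1}
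Let $X$ be a complete metric space, $Y$ a normed space with an ordering cone, and let $f:X\to Y$ have closed sublevel sets. Define $\psi$ by \eqref{psi} with $y^*\in K$ and $\theta\in(0,1]$. Let $\rho$ be of gauge type, and let $\epsilon$, $\epsilon_i$ $(i\ge1)$ and $\delta_i$ $(i\ge0)$ be positive numbers with $\epsilon_i\to0$. Suppose that $x_0\in X$ satisfies
\begin{equation}\label{eps}
\ip{y^*}{f(x)-f(x_0)}\ge-\epsilon
\quad\text{whenever}\quad
\psi(f(x)-f(x_0))+\delta_0\rho(x,x_0)\le0.
\end{equation}
Then there are points $x_i\to\bx$ in $X$ such that, with $g:=\sum_{i=0}^\infty\delta_i\rho(\cdot,x_i)$,
\begin{enumerate}
\item $\rho(\bx,x_0)\le\epsilon/\delta_0$;
\item $\rho(\bx,x_i)\le\epsilon_i$ for all $i\in\N$;
\item $\psi(f(\bx)-f(x_0))+g(\bx)\le0$;
\item $\psi(f(x)-f(\bx))+g(x)>g(\bx)$ for all $x\ne\bx$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) and (ii). Once $x_0,\ldots,x_i$ are chosen, put
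\[
g_n:=\sum_{j<n}\delta_j\rho(\cdot,x_j),\qquad f_n:=f+g_n\bc\qquad(0\le n\le i+1),
\]
and
\[
y_i:=f_i(x_i)=f_{i+1}(x_i),\qquad S_i:=\{x\mid\psi(f_{i+1}(x)-y_i)\le0\}.
\]
Note that $x_i\in S_i$. Choose $x_{i+1}\in S_i$ with
\begin{equation}\label{choice}
\ip{y^*}{f_{i+1}(x_{i+1})}\le\inf_{x\in S_i}\ip{y^*}{f_{i+1}(x)}+\delta_{i+1}\epsilon_{i+1}.
\end{equation}
Then $\psi(y_{i+1}-y_i)\le0$. Together with the sublinearity of $\psi$ and the inequality $g_{i+1}\le g_{i+2}$, this gives $S_{i+1}\subset S_i$. Hence all the sets lie in $S_0$, and by \eqref{eps} the infimum in \eqref{choice} is at least $\ip{y^*}{y_0}-\epsilon$ at every step.

For $x\in S_0$, the inequality $y^*\le\psi$ and \eqref{eps} give $\rho(x,x_0)\le\epsilon/\delta_0$. For $i\ge1$ and $x\in S_i\subset S_{i-1}$, we have
\[
\ip{y^*}{f_i(x)}+\delta_i\rho(x,x_i)\le\ip{y^*}{y_i}\le\ip{y^*}{f_i(x)}+\delta_i\epsilon_i,
\]
and therefore
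\begin{equation}\label{small}
\rho(x,x_i)\le\epsilon_i\quad\text{for all }x\in S_i.
\end{equation}
Thus $\diam S_i\to0$, and $\{x_i\}$ converges to some $\bx$. Assertions (i) and (ii) follow from the continuity of $\rho$.

(iii) For $j\ge i$, we have $\psi(y_j-y_i)\le0$. In particular, the numbers $\ip{y^*}{y_i}$ decrease to a finite limit $\mu$, and
\[
\theta\varphi(y_j-y_i)\le(1-\theta)\ip{y^*}{y_i-y_j}\le(1-\theta)(\ip{y^*}{y_i}-\mu).
\]
If $n\le j$, then $\varphi(y_j-y_i)\ge\varphi(f(x_j)-y_i)+g_n(x_j)$. Let $j\to\infty$, using Proposition~\ref{P1}(ii), and then let $n\to\infty$. Since $\theta>0$, we find that $g(\bx)<\infty$ and that $\by:=f(\bx)+g(\bx)\bc$ satisfies
\begin{equation}\label{lim}
\theta\varphi(\by-y_i)\le(1-\theta)(\ip{y^*}{y_i}-\mu)\quad\text{for all }i\ge0.
\end{equation}
Replacing $\varphi$ by its minorant $y^*$ and letting $i\to\infty$, we obtain $\ip{y^*}{\by}\le\mu$. Inserting this into \eqref{lim} gives
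\begin{equation}\label{below}
\psi(\by-y_i)\le0\quad\text{for all }i\ge0.
\end{equation}
The case $i=0$ is (iii).

(iv) Suppose that the inequality fails at $x$. Then $g(x)<\infty$ and $\psi(f(x)+g(x)\bc-\by)\le0$. By \eqref{below}, $x$ belongs to every $S_i$. Now \eqref{small} gives $x_i\to x$, so $x=\bx$.
\end{proof}

For $\theta=1$, assertions (iii) and (iv) are the domination and Pareto minimality conclusions of \cite[Theorem~11 and Corollary~13]{KPS2} with all $\delta_i$ positive. For $\theta=0$, assertion (iv) would make $\bx$ the unique minimizer of $y^*\circ f+g$. The rest of the article concerns this endpoint.

\begin{defn}
Let $f$ be an admissible function on a complete metric space. A weight $y^*$ \emph{scalarizes} $f$ if Theorem~\ref{T1} holds for this $f$ and this $y^*$ with $\theta=0$, for all choices of the remaining data.
\end{defn}

\begin{prop}\label{P3}
Let $f$ be admissible on a complete metric space $X$, and let $y^*\in K$.
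\begin{enumerate}
\item If $y^*\circ f$ is lower semicontinuous, then $y^*$ scalarizes $f$.
\item If $X=\R$ and $y^*$ scalarizes $f$, then $y^*\circ f+g$ attains its minimum for some quadratic polynomial $g$. In particular, $y^*\circ f$ is lower semicontinuous at some point.
\end{enumerate}
\end{prop}

\begin{proof}
For (i), apply Theorem~\ref{T1} to $y^*\circ f$ with $Y=\R$, $C=\R_+$ and $\bc=1$. For (ii), take $\rho(x,x')=(x-x')^2$, $\delta_i=2^{-i}$, any $x_0$, and $\epsilon$ large. The sequence $\{x_i\}$ is bounded, so $g$ is a quadratic polynomial.
\end{proof}

For a nonempty convex weak$^*$ compact set $M\subset Y^*$, write $\sigma_M(y):=\max_{y^*\in M}\ip{y^*}{y}$. A \emph{slice} of $M$ is a set $\{y^*\in M\mid\ip{y^*}{z}\ge\alpha\}$, where $z\in Y$ and $\alpha<\sigma_M(z)$. We use the following known result \cite[Corollary~VI.18]{GGMS}; see also \cite{BLR}.

\begin{quote}
(SR) \emph{If a Banach space $Y$ contains no copy of $\ell_1$, then every nonempty convex weak$^*$ compact set $M\subset Y^*$ has finite convex combinations $\sum_i\lambda_iM_i$ of slices $M_i$ with arbitrarily small norm diameter.}
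\end{quote}
It is usually stated for open slices, each of which contains a slice in our sense.

\begin{thm}\label{T2}
Let $Y$ be a Banach space containing no copy of $\ell_1$, and let $C$ be a normal ordering cone. Let $K_0$ be the set of weights $y^*$ such that $y^*\circ f$ is lower semicontinuous for every admissible function $f$ on every metric space. Then
\begin{enumerate}
\item $K_0$ is convex, norm closed and weak$^*$ dense in $K$;
\item $K_0=K$ if $Y$ is reflexive;
\item every $y^*\in K_0$ scalarizes every admissible function on a complete metric space.
\end{enumerate}
\end{thm}

\begin{proof}
Call a nonempty convex weak$^*$ compact set $M\subset K$ \emph{regular} if $\sigma_M\circ f$ is lower semicontinuous for every admissible $f$. By Proposition~\ref{P1}, $K$ is regular. Finite convex combinations of regular sets are regular, because support functions add.

We claim that a slice $M'$ of a regular set $M$ is regular. Replacing $z$ by $z-\alpha\bc$, we can write $M'=\{y^*\in M\mid\ip{y^*}{z}\ge0\}$ with $\sigma_M(z)>0$. Then
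\begin{equation}\label{dual}
\sigma_{M'}(y)=\inf_{t\ge0}\sigma_M(y+tz)\quad\text{for all }y\in Y.
\end{equation}
The inequality $\le$ is clear. For the converse, let $\beta>\sigma_{M'}(y)$. The compact convex set $\{(\ip{y^*}{y},\ip{y^*}{z})\mid y^*\in M\}$ misses the quadrant $[\beta,\infty)\times[0,\infty)$. Strict separation gives $a,b\ge0$ with $\sigma_M(ay+bz)<a\beta$. Since $\sigma_M(z)>0$, we have $a>0$, and $t=b/a$ proves \eqref{dual}.

Let $f$ be admissible with values in $[-R\bc,R\bc]$, and put $t_0:=2R/\sigma_M(z)$. For $t\ge t_0$,
\[
\sigma_M(f(x)+tz)\ge-R+t\sigma_M(z)\ge R\ge\sigma_M(f(x)).
\]
Hence
\[
\sigma_{M'}(f(x))=\min_{0\le t\le t_0}\sigma_M(f(x)+tz).
\]
The function under the minimum is lower semicontinuous in $x$, because $f+tz$ is admissible. It is also Lipschitz in $t$, uniformly in $x$. It is therefore jointly lower semicontinuous, and its minimum over a compact interval is lower semicontinuous in $x$. The claim follows.

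(i) By normality, admissible functions are norm bounded. Since lower semicontinuity is preserved by convex combinations and uniform limits, $K_0$ is convex and norm closed.

Let $M_0$ be any slice of $K$. Applying (SR) and the claim repeatedly, we obtain regular sets $M_0\supset M_1\supset\cdots$ with $\diam M_n\to0$. Let $y^*$ be their common point. For every admissible $f$,
\[
0\le\sigma_{M_n}(f(x))-\ip{y^*}{f(x)}\le\diam M_n\cdot\sup_X\|f\|,
\]
so $y^*\in K_0$. Thus the convex set $K_0$ meets every slice of $K$. By the separation theorem, it is weak$^*$ dense in $K$.

(ii) If $Y$ is reflexive, norm closed convex subsets of $Y^*$ are weak$^*$ closed.

(iii) This is Proposition~\ref{P3}(i).
\end{proof}

\section{Functions admitting no scalarization}\label{S4}

The next theorem is the main result of the article. The function constructed in it can be pushed towards $0$, as seen by any given weight, by jumps of arbitrarily small size occurring arbitrarily close to any given point.

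\begin{thm}\label{T3}
Let $Y$ be a Banach space containing a copy of $\ell_1$. There exist a normal ordering cone $C\subset Y$ and an admissible function $f:\R\to[0,\bc]\cap\Int C$ with the following properties.
\begin{enumerate}
\item For every $\bx\in\R$, $y^*\in K$ and $s\in\{2^{-i}\mid i\in\N\}$, there are $x_m\to\bx$ and $p_m\in[0,\bc]$ such that
\[
\ip{y^*}{p_m}\to0\quad\text{and}\quad\|f(x_m)-(1-s)f(\bx)-sp_m\|\to0.
\]
\item Let $G:\R\to Y$ be continuous at $\bx$, and let $u:Y\to\R$ be Fr\'echet differentiable at $\by:=f(\bx)+G(\bx)$ with $\nabla u(\by)\in C^*\setminus\{0\}$. Then
\[
\liminf_{x\to\bx}u(f(x)+G(x))<u(\by).
\]
\end{enumerate}
In particular, no weight scalarizes $f$.
\end{thm}

The inclusion $\nabla u(\by)\in C^*$ is automatic when $u$ is increasing.

\begin{proof}
\emph{The cone.} Consider the space of sequences $e=(t,h_1,h_2,\ldots)$ with $t\in\R$, $h_m\in\R^m$ and finite norm $|t|+\sum_m\|h_m\|_2$. By Khintchine's inequality, the Euclidean spaces $\R^m$ embed in $\ell_1^{2^m}$ with distortion bounded independently of $m$. Hence this space embeds in $\ell_1$, and we identify it, up to an equivalent norm, with a closed subspace $E$ of $Y$.

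Let $\bc:=(1,0,0,\ldots)$, and let $p_{m,j}$ $(1\le j\le m)$ be the $j$th unit vector of the $m$th block. Let $\Omega$ consist of the functionals
\[
\ip{\omega}{e}=t+\sum_m\ip{\omega_m}{h_m},\qquad\omega_m\in\R^m_+,\quad\|\omega_m\|_2\le1.
\]
On $\Omega$, the weak$^*$ topology is the product topology, so $\Omega$ is compact. The values of $\ip{\omega}{e}$ include $t$, $t+\sum_m\|h_m^+\|_2$ and $t-\sum_m\|h_m^-\|_2$, where $h^\pm$ denote positive and negative parts. Therefore
\[
|e|_\Omega\le|t|+\sum_m\|h_m\|_2\le3|e|_\Omega.
\]
Let $C$ be the normal ordering cone provided by Proposition~\ref{P2}, and put $L:=\diam[0,\bc]<\infty$. We have $0\le p_{m,j}\le\bc$ and $\sum_{j=1}^mp_{m,j}\le\sqrt m\,\bc$. Consequently,
\begin{equation}\label{cheap}
\min_{1\le j\le m}\ip{y^*}{p_{m,j}}\le\frac1{\sqrt m}\quad\text{for all }y^*\in K,\ m\in\N.
\end{equation}

\emph{A function of digit sequences.} Put $b_m:=m^2+3$ and consider the compact metrizable space $\Delta:=\prod_{m\ge1}\{0,\ldots,b_m-1\}$. To each possible digit in the $m$th place assign a pair in $[0,1]\times E$ as follows:
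\begin{itemize}
\item the two \emph{reset} digits $0$ and $b_m-1$ receive $(1,\bc)$;
\item the \emph{idle} digit $1$ receives $(0,\bc)$;
\item the remaining $m^2$ digits receive the pairs $(2^{-i},p_{m,j})$, $1\le i,j\le m$.
\end{itemize}
Given $a\in\Delta$, let $(s_m,q_m)$ be the pair assigned to its $m$th digit, and define
\begin{equation}\label{rec}
y_0(a):=\bc,\qquad y_m(a):=(1-s_m)y_{m-1}(a)+s_mq_m.
\end{equation}
These points lie in $[0,\bc]$, and $\|y_m(a)-y_{m-1}(a)\|\le Ls_m$. Call $a$ \emph{summable} if $\sum_ms_m<\infty$, and set
\[
F(a):=\begin{cases}\lim_my_m(a)&\text{if $a$ is summable},\\ \bc&\text{otherwise},\end{cases}
\qquad
\pi_n(a):=\prod_{m>n}(1-s_m).
\]
Clearly $F(a)\in[0,\bc]$. If $a$ is summable, let $n$ be the place of its last reset digit, or $n=0$ if there is none. Then $y_n(a)=\bc$, $\pi_n(a)>0$ and $F(a)\ge\pi_n(a)\bc$. Thus $F(a)\in\Int C$ in all cases.

\emph{Closedness of the sublevel sets of $F$.} Let $W_n$ be the set of all $w\in[0,\bc]$ with the following property: every $\omega\in\Omega$ can be changed in the blocks $m>n$ to an element $\omega'\in\Omega$ with $\ip{\omega'}{w}=1$. Basic open subsets of $\Omega$ restrict only finitely many blocks, so any sequence with $w_n\in W_n$ is spread.

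For all $a\in\Delta$ and $n\in\N$, we have
\begin{equation}\label{dec}
F(a)=\pi_n(a)y_n(a)+(1-\pi_n(a))w\quad\text{for some }w\in W_n.
\end{equation}
Indeed, if $a$ is not summable, then $\pi_n(a)=0$ and we take $w=\bc$. If $a$ is summable, iterating \eqref{rec} and using dominated convergence gives
\[
F(a)=\pi_n(a)y_n(a)+\sum_{m>n}s_m\pi_m(a)q_m,
\]
where the coefficients add up to $1$. So the equality in \eqref{dec} holds with $w$ a countable convex combination of the $q_m$, $m>n$. To see that $w\in W_n$, let $\omega'_m$ be the $j$th unit vector whenever $m>n$ and $q_m=p_{m,j}$. Then $\ip{\omega'}{q_m}=1$ for all $m>n$.

Now let $a^n\to a$ and $F(a^n)\le z$ for all $n$. Passing to a subsequence, we may assume that $a^n$ agrees with $a$ in the first $N_n$ places, where the numbers $N_n\ge n$ are chosen as follows. If $a$ is summable, $N_n:=n$. Otherwise, $N_n$ is so large that $\prod_{n<m\le N_n}(1-s_m)\le1/n$, the numbers $s_m$ being those of $a$. By \eqref{dec},
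\[
F(a^n)=\alpha_ny_n(a)+(1-\alpha_n)w_n,\qquad\alpha_n:=\pi_n(a^n),\quad w_n\in W_n.
\]
Along a further subsequence, $\alpha_n\to\alpha\in[0,1]$. Along it, $\alpha_ny_n(a)\to\alpha F(a)$: in the summable case $y_n(a)\to F(a)$, and in the other case $\alpha_n\le1/n$ and $\alpha=0$. Hence
\[
(1-\alpha)w_n\le z-\alpha_ny_n(a)+(\alpha_n-\alpha)w_n\longrightarrow z-\alpha F(a).
\]
Proposition~\ref{P2}(iii) gives $(1-\alpha)\bc\le z-\alpha F(a)$. Since $F(a)\le\bc$, we conclude that $F(a)\le z$.

\emph{Passing to the real line.} The map $\xi(a):=\sum_ma_m/(b_1\cdots b_m)$ sends $\Delta$ continuously onto $[0,1]$. If two different sequences have the same image, then one of them ends in the digits $0$ and the other in the digits $b_m-1$. Neither is summable, so $F$ equals $\bc$ at both. The same holds for the expansions of $0$ and $1$. Therefore there is a $1$-periodic function $f:\R\to Y$ with $f\circ\xi=F$. Each of its sublevel sets has the form $\xi(A)+\mathbb Z$ with $A$ compact, and is closed. Thus $f$ is admissible.

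(i) By periodicity, we may assume that $\bx=\xi(a)$. Let $s=2^{-i}$. For $m>i$, use \eqref{cheap} to choose $p_m=p_{m,j}$ with $\ip{y^*}{p_m}\le1/\sqrt m$. Let $a^m$ agree with $a$ before the $m$th place, carry the digit of the pair $(s,p_m)$ in that place, and be idle afterwards. If $a$ is not summable, also replace the digit in place $m-1$ by a reset digit. Then $x_m:=\xi(a^m)\to\bx$ and
\[
f(x_m)=(1-s)y_{m-1}(a^m)+sp_m.
\]
In the summable case, $y_{m-1}(a^m)=y_{m-1}(a)\to f(\bx)$. In the other case, $y_{m-1}(a^m)=\bc=f(\bx)$.

(ii) Multiplying $u$ by a positive number, we may assume that $y^*:=\nabla u(\by)\in K$. Since $f(\bx)\in\Int C$, we have $\eta:=\ip{y^*}{f(\bx)}>0$. Choose $s=2^{-i}$ so small that
\[
u(\by+v)\le u(\by)+\ip{y^*}{v}+\frac{\eta}{4L}\|v\|\quad\text{whenever }\|v\|\le2Ls.
\]
Take $x_m$ and $p_m$ from (i), and set $v_m:=f(x_m)+G(x_m)-\by$. Then $v_m-s(p_m-f(\bx))\to0$, and hence
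\begin{equation}\label{jump}
\limsup_{m\to\infty}\|v_m\|\le Ls,\qquad\ip{y^*}{v_m}\to-s\eta.
\end{equation}
It follows that $\limsup_mu(\by+v_m)\le u(\by)-s\eta/2$.

The last assertion follows from (ii) with $u=y^*$ and $G=0$, and Proposition~\ref{P3}(ii).
\end{proof}

To rule out linear scalarizations alone, a simpler construction suffices. It is modelled on Thomae's function.

\begin{prop}\label{P4}
Let $C$ be an ordering cone and $\{w_n\}\subset[0,\bc]$. Suppose that $z\ge\bc$ whenever $z\ge w_n$ for infinitely many $n$. Then there is an admissible $f:\R\to Y$ such that $y^*\circ f$ is nowhere lower semicontinuous for every weight $y^*$ with $\liminf_n\ip{y^*}{w_n}=0$.
\end{prop}

\begin{proof}
Let $Q_n$ be the set of odd multiples of $2^{-n}$. These sets are closed and pairwise disjoint. Put $f:=\frac1n\bc+(1-\frac1n)w_n$ on $Q_n$, and $f:=\bc$ elsewhere. Then $0\le f\le\bc$, and $f\ge w_n$ on $Q_n$. The sublevel set at $z$ is $\R$ if $z\ge\bc$, and a finite union of the sets $Q_n$ otherwise. So $f$ is admissible.

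For a weight as in the statement, $y^*\circ f$ is strictly positive everywhere. Its lower limit at every point is $0$, because every point is within $2^{-n}$ of $Q_n$.
\end{proof}

\begin{thm}\label{T4}
Let $Y$ be a Banach space.
\begin{enumerate}
\item If $Y$ is not reflexive, there exist a normal ordering cone, an admissible $f:\R\to Y$ and a weight $y^*$ such that $y^*\circ f$ is nowhere lower semicontinuous.
\item If $\dim Y=\infty$, there exist an ordering cone and an admissible $f:\R\to Y$ such that $y^*\circ f$ is nowhere lower semicontinuous for every weight $y^*$.
\end{enumerate}
\end{thm}

\begin{proof}
By Proposition~\ref{P2}(iii), any spread sequence in $[0,\bc]$ satisfies the assumption of Proposition~\ref{P4}. It remains to choose $E$, $\bc$, $\Omega$ and the sequence.

(i) Fix $e^*\in Y^*$ of norm one. The set $\{y\in2\B\mid\ip{e^*}{y}=1\}$ is bounded and weakly closed, and does not contain $0$. It is not weakly compact, since it contains a translate of a ball of the nonreflexive space $\ker e^*$. By the Kadets--Pe\l czy\'nski criterion \cite[Theorem~1.5.6]{AK}, every set with these properties contains a basic sequence $\{e_n\}_{n\ge0}$.

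Let $E$ be its closed linear span, $P_n$ the basis projection onto the span of $e_0,\ldots,e_n$, and $\bc:=e_0$. Regard $e^*$ as an element of $E^*$. The set
\[
D:=\{v^*\in E^*\mid\|v^*\|\le1,\ 0\le\ip{v^*}{e_n}\le1\text{ for all }n\}
\]
contains $e^*$ and the ball of radius $1/4$ about $e^*/2$. Let $\Omega$ be the weak$^*$ closure of the bounded set
\[
\Omega_0:=\{e^*-v^*\circ(P_n-P_0)\mid v^*\in D,\ n\in\N\}.
\]
Every element of $\Omega_0$ takes values in $[0,1]$ on the basis, and equals $1$ at $e_0$ and at all but finitely many $e_n$. Hence $\{e_n\}_{n\ge1}$ is spread.

Letting $n\to\infty$, we see that $\Omega$ contains $e^*-v^*\circ(I-P_0)$ for each $v^*\in D$. Taking differences of these functionals gives $\|e-P_0e\|\le4|e|_\Omega$. The choice $v^*=e^*$ gives $\omega_0:=e^*\circ P_0\in\Omega$, and so $\|P_0e\|\le2|e|_\Omega$. Proposition~\ref{P2} now yields a normal ordering cone with $e_n\in[0,\bc]$, and a weight extending $\omega_0$. This weight vanishes at $e_n$ for all $n\ge1$.

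(ii) Take a normalized basic sequence $\{e_n\}_{n\ge0}$ in $Y$, with closed linear span $E$ and coefficient functionals $e_n^*$. Put $\bc:=e_0$ and
\[
\Omega:=\{\omega_t\mid0\le t\le1\},\qquad\omega_t:=e_0^*+\sum_{n\ge1}(t/2)^ne_n^*.
\]
The map $t\mapsto\omega_t$ is continuous. By the identity theorem for power series, $\Omega$ separates the points of $E$. Let $C$ be given by Proposition~\ref{P2}. Identify $e\in E$ with the function $t\mapsto\ip{\omega_t}{e}$. Then $E$ contains all polynomials, and its order is the pointwise order on $[0,1]$.

For each $m$, choose $m$ continuous functions from $[0,1]$ to $[0,1]$ with disjoint supports, each taking the value $1$ in every closed subinterval of length $1/m$. Approximate them uniformly within $1/m$ by Bernstein polynomials $p_{m,1},\ldots,p_{m,m}$. Then $p_{m,j}\in[0,\bc]$ and $\sum_jp_{m,j}\le2\bc$, so $\min_j\ip{y^*}{p_{m,j}}\le2/m$ for every weight $y^*$. Listing these polynomials in order of increasing $m$, we obtain a spread sequence $\{w_n\}$ with $\liminf_n\ip{y^*}{w_n}=0$ for all $y^*\in K$.
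\end{proof}

\section{Comments and Corollaries}\label{S5}

We now combine the results of Sections~\ref{S3} and~\ref{S4}. Write $\epi f:=\{(x,y)\mid f(x)\le y\}$. Recall that a functional $\zeta$ is a \emph{Fr\'echet normal} to a set $A$ at $\bar a\in A$ if $\ip{\zeta}{a-\bar a}\le o(\|a-\bar a\|)$ for $a\in A$.

\begin{cor}\label{C1}
For a Banach space $Y$, the following are equivalent:
\begin{enumerate}
\item $Y$ contains no copy of $\ell_1$;
\item for every normal ordering cone, a single weight scalarizes all admissible functions on all complete metric spaces;
\item for every normal ordering cone, every admissible $f:\R\to Y$ is scalarized by some weight;
\item for every normal ordering cone and every admissible $f:\R\to Y$, some function $u\circ(f+G)$ has a local minimizer $\bx$, where $G:\R\to Y$ is continuous and $u:Y\to\R$ has a Fr\'echet derivative in $C^*\setminus\{0\}$ at $(f+G)(\bx)$;
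\item for every normal ordering cone and every admissible $f:\R\to Y$, the set $\epi f$ has, at some point, a Fr\'echet normal $(x^*,-y^*)$ with $y^*\ne0$.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem~\ref{T2} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is trivial. Assume (iii). By Proposition~\ref{P3}(ii), $y^*\circ f+g$ has a minimizer $\bx$ for some weight $y^*$ and some quadratic polynomial $g$. Then (iv) holds with $u=y^*$ and $G=g\bc$. Moreover, $\ip{y^*}{y-f(\bx)}\ge g(\bx)-g(x)$ on $\epi f$. So $(-g'(\bx),-y^*)$ is a Fr\'echet normal at $(\bx,f(\bx))$, which proves (v).

If (i) fails, take $C$ and $f$ from Theorem~\ref{T3}. They violate (iv). Suppose that $(x^*,-y^*)$ is a Fr\'echet normal to $\epi f$ at $(\bx,\by)$, with $y^*\ne0$. Since $\{\bx\}\times(\by+C)\subset\epi f$, we have $y^*\in C^*$, and we may assume that $y^*\in K$. For $s=2^{-i}$, take $x_m$ from Theorem~\ref{T3}(i) and put $v_m:=f(x_m)-f(\bx)$. The points $(x_m,\by+v_m)$ lie in $\epi f$. By \eqref{jump} with $G=0$, for all large $m$,
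\[
|x_m-\bx|+\|v_m\|\le2Ls,\qquad x^*(x_m-\bx)-\ip{y^*}{v_m}\ge s\eta/2,
\]
where $\eta=\ip{y^*}{f(\bx)}>0$. As $s$ can be arbitrarily small, this is a contradiction. Thus (v) fails too.
\end{proof}

\begin{cor}\label{C2}
Let $Y$ be a Banach space, and consider admissible functions on complete metric spaces.
\begin{enumerate}
\item Every weight scalarizes every such function, for every normal ordering cone, if and only if $Y$ is reflexive.
\item Every such function is scalarized by some weight, for every ordering cone, if and only if $\dim Y<\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
Reflexive spaces contain no copy of $\ell_1$, and in finite dimensions every ordering cone is normal. So sufficiency follows from Theorem~\ref{T2}. Necessity follows from Theorem~\ref{T4} and Proposition~\ref{P3}(ii).
\end{proof}

\begin{rem}
1. Suppose that $y^*$ is strictly positive on $C\setminus\{0\}$ and $0<\theta<1$. Then $\psi(-c)<0$ for $c\in C\setminus\{0\}$, i.e., $C\setminus\{0\}\subset\Int C_\theta$. Theorem~\ref{T1} therefore gives a properly minimal point of $f+g\bc$, on the set where $g$ is finite, in the sense of Henig \cite{Hen}. Note that assumption \eqref{eps} and the domination property (iii) then also refer to $C_\theta$. Theorem~\ref{T3} shows that the restriction $\theta>0$ cannot be removed, even when $X=\R$, $C$ is normal and $f$ is norm bounded.

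2. The class of spaces in Corollary~\ref{C1} is strictly larger than the class of Asplund spaces, in which dual conditions are usually derived (cf.\ \cite{BM}). The James tree space \cite{Jam} is separable, has nonseparable dual and contains no copy of $\ell_1$.

3. Using finitely many weights $y_1^*,\ldots,y_n^*$ together does not help in Theorem~\ref{T3}. Apply its part (i) to their average. Since $p_m\ge0$, we get $\ip{y_j^*}{p_m}\to0$ for each $j$. Hence, for any continuous $G$, the $\R^n$-valued function $(y_j^*\circ(f+G))_{j\le n}$ has no local weak Pareto minimizer.

4. Composing with a nonzero continuous linear functional transfers the examples from $\R$ to any nonzero normed source space. So no smoothness assumption on a normed source space removes the obstruction.

5. The obstruction occurs for natural cones. The polynomials in the proof of Theorem~\ref{T4}(ii) satisfy the assumption of Proposition~\ref{P4} in $C[0,1]$ and in the Hilbert space $H^1(0,1)$, each with the pointwise order. Both spaces therefore carry admissible functions which no weight scalarizes, although \cite[Theorem~11]{KPS2} applies to them.
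\end{rem}

\begin{rem}
1. Under the assumptions of \cite[Theorem~11]{KPS2}, the function $f$ is admissible on the closed set $\{x\mid f(x)+\delta_0\rho(x,x_0)\bc\le f(x_0)\}$, in which the iteration of that theorem takes place. Indeed, $f(x_0)-(\epsilon/r)\bc\le f\le f(x_0)$ there.

2. The upper bound in the definition of admissibility cannot be dropped from Theorem~\ref{T2}(i). Order $\R\times\ell_2$ by the normal cone $\{(t,h)\mid t\ge\|h^-\|\}$, with $\bc=(1,0)$. Given a weight $y^*$, choose unit coordinate vectors $e_{n_j}$ with $\ip{y^*}{(0,e_{n_j})}\le j^{-2}$. On $X=\{0\}\cup\{1/j\mid j\in\N\}$, put $f(0):=\bc$ and $f(1/j):=(0,je_{n_j})$. Then $f\ge0$ and all sublevel sets are finite, but $y^*\circ f$ is not lower semicontinuous at $0$.

3. Corollaries~\ref{C1} and~\ref{C2} quantify over all cones of a given type in $Y$. We do not know a geometric condition on an individual cone which is necessary and sufficient for every admissible function to be scalarized by some weight.
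\end{rem}

\begin{thebibliography}{99}

\bibitem{AK} F. Albiac, N. J. Kalton, \emph{Topics in Banach Space Theory}, Springer, New York, 2006.

\bibitem{BM} T. Q. Bao, B. S. Mordukhovich, Variational principles for set-valued mappings with applications to multiobjective optimization, \emph{Control Cybernet.} 36 (2007), 531--562.

\bibitem{BLR} J. Becerra Guerrero, G. L\'opez-P\'erez, A. Rueda Zoca, Octahedral norms and convex combination of slices in Banach spaces, arXiv:1309.3866.

\bibitem{BZ} E. M. Bednarczuk, D. Zagrodny, A smooth vector variational principle, \emph{SIAM J. Control Optim.} 48 (2010), 3735--3745.

\bibitem{BP} J. M. Borwein, D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, \emph{Trans. Amer. Math. Soc.} 303 (1987), 517--527.

\bibitem{BGW} R. I. Bo\c t, S.-M. Grad, G. Wanka, \emph{Duality in Vector Optimization}, Springer, Berlin, 2009.

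\bibitem{Eke} I. Ekeland, On the variational principle, \emph{J. Math. Anal. Appl.} 47 (1974), 324--353.

\bibitem{FQT} C. Finet, L. Quarta, C. Troestler, Vector-valued variational principles, \emph{Nonlinear Anal.} 52 (2003), 197--218.

\bibitem{GW} C. Gerth, P. Weidner, Nonconvex separation theorems and some applications in vector optimization, \emph{J. Optim. Theory Appl.} 67 (1990), 297--320.

\bibitem{GGMS} N. Ghoussoub, G. Godefroy, B. Maurey, W. Schachermayer, Some topological and geometrical structures in Banach spaces, \emph{Mem. Amer. Math. Soc.} 70 (1987), no.~378.

\bibitem{God} G. Godefroy, Metric characterization of first Baire class linear forms and octahedral norms, \emph{Studia Math.} 95 (1989), 1--15.

\bibitem{GK} G. Godefroy, N. J. Kalton, The ball topology and its applications, \emph{Contemp. Math.} 85 (1989), 195--237.

\bibitem{Ha} T. X. D. Ha, The Ekeland variational principle for Henig proper minimizers and super minimizers, \emph{J. Math. Anal. Appl.} 364 (2010), 156--170.

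\bibitem{Hen} M. I. Henig, Proper efficiency with respect to cones, \emph{J. Optim. Theory Appl.} 36 (1982), 387--407.

\bibitem{Jam} R. C. James, A separable somewhat reflexive Banach space with nonseparable dual, \emph{Bull. Amer. Math. Soc.} 80 (1974), 738--743.

\bibitem{KPS1} A. Y. Kruger, S. Plubtieng, T. Seangwattana, Borwein--Preiss variational principle revisited, \emph{J. Math. Anal. Appl.} 435 (2016), 1183--1193.

\bibitem{KPS2} A. Y. Kruger, S. Plubtieng, T. Seangwattana, Borwein--Preiss vector variational principle, arXiv:1508.07837.

\bibitem{LS} Y. Li, S. Shi, A generalization of Ekeland's $\epsilon$-variational principle and its Borwein--Preiss smooth variant, \emph{J. Math. Anal. Appl.} 246 (2000), 308--319.

\bibitem{PT} J.-P. Penot, M. Th\'era, Semi-continuous mappings in general topology, \emph{Arch. Math.} 38 (1982), 158--166.

\bibitem{SC} R. E. Steuer, E.-U. Choo, An interactive weighted Tchebycheff procedure for multiple objective programming, \emph{Math. Programming} 26 (1983), 326--344.

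\end{thebibliography}
\end{document}
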